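# Stochastic Bandits with Pathwise Constraints: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit Gaussian bandits in which reward is maximized while the running average of a penalty is kept below a threshold. Avner and Mannor stated that a steering policy meets this constraint at rate $1/t$ and has logarithmic regret. We show that their two theorems are false as printed, and that their policy can have linear regret. We then modify the policy and give a short, self-contained proof of corrected versions of both guarantees. The regret bound holds on every feasible instance, with unknown means, variances and horizon, and it relies on no conjecture.**

## I. INTRODUCTION

This paper gives a short proof that steering, combined with upper confidence bounds (UCB), satisfies a pathwise constraint with logarithmic regret. This is the main claim of Avner and Mannor [3], who were motivated by cognitive radios operating under an average power limit.

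### A. The Original Result

Theorem 2 of [3] bounds the constraint violation by $O(1/t)$ with probability tending to one. Theorem 4 of [3] gives an explicit $O(\ln t)$ regret bound, and its proof assumes a conjecture from [2] on Student's distribution.

The printed statements cannot be proved. We show that the policy of [3] violates both and can have linear regret, so the policy must change. We also show that no policy satisfies both printed bounds, so the constants must change.

Our results are therefore corrected theorems. They keep the model, benchmark, confidence bounds and rates of [3]. The coefficient of $\ln t$ in the regret is explicit, but we do not evaluate the remaining constants. The $1/t$ rate excludes one boundary case, in which it is unattainable in general.

### B. Bandits with Resource Constraints

The closest logarithmic bounds concern bandits with knapsacks. Flajolet and Jaillet [7] select a basis of an optimistic linear program in every round and balance consumption within it, under a nondegeneracy condition. Li, Sun and Ye [10] and Kumar and Kleinberg [9] first identify a unique optimal basis and then control the budget. The argument in [9] has three phases and uses a perturbation analysis of the linear program.

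Elumar, Tekin and Yağan [6] enforce an average constraint in every round. They use a null arm, separate every mean cost from the threshold, and couple basis selections to samples through randomization. All these works treat bounded outcomes and hard budgets, so their theorems neither contain ours nor follow from ours.

### C. Steering and Voting

The main difficulty is that learning and steering compete for the same rounds. We learn only at perfect squares, and in all other rounds we steer with the pair of arms selected most often so far. Squares are frequent enough for an optimal pair to win this vote, and sparse enough that steering absorbs their effect. The proof then consists of one counting lemma and one drift lemma. It needs no identification test, mixing weights or quantitative perturbation bounds, and ties among optimal solutions need no separate treatment.

The ingredients are known. Steering appears in [11], [13], sparse exploration in [12], and recommendation of the most frequent UCB choice in [4]. Optimistic linear programs are used in [1], [7], and regret is expressed through reduced costs in [5], [10]. A logarithmic reserve is used in [9], and a related under-use of the budget in [6]. The confidence bounds are those of UCB1-NORMAL [2], and the drift lemma is a variant of a standard queueing argument (see [8]).

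Section II sets up the problem. Section III gives the policy and its complete analysis. Section IV, on which that analysis does not depend, refutes the printed statements, and Section V concludes.

## II. FORMULATION AND OPTIMAL SOLUTION

There are $K$ arms. Each has its own i.i.d. sequence of penalty-reward pairs, independent of the other arms, and its $n$th play reveals the $n$th pair. The penalty and reward of arm $k$ are Gaussian, with unknown means $\mu^c(k),\mu^r(k)$ and unknown standard deviations $\sigma^c(k),\sigma^r(k)>0$. In round $t$ the agent plays arm $k_t$ and observes $(c_t,r_t)$. Let $n_t(k)$ be the number of plays of arm $k$ in the first $t$ rounds.

The average penalty $\hat c_t$ should not exceed a known threshold $C_0$. Subtracting $C_0$ from every penalty, we take $C_0=0$ and write

$$Q_t=c_1+\dots+c_t=t\hat c_t,\qquad Q_0=0.$$

As in [3], we assume that some arm has $\mu^c(k)\le0$. The benchmark $r^*$ is the largest mean reward of a mixture of arms whose mean penalty is at most $0$.

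We draw arm $k$ at its *true point* $(\mu^c(k),\mu^r(k))$, with penalty on the horizontal axis.

*Definition 1:* Given points $(x_k,y_k)$, an ordered pair $(i,j)$ is *best* if the following hold:

1. A line of nonnegative slope passes through points $i$ and $j$ and has no point above it.
2. Either $x_i\le0<x_j$, or else $i=j$, $x_i\le 0$ and the line is horizontal.

A pair is *optimal* if it is best for the true points.

A best pair exists whenever some $x_k\le0$. If a highest point $i$ has $x_i\le0$, take $(i,i)$. Otherwise take the edge of the upper convex hull with $x_i\le0<x_j$. Its slope is positive, because the hull attains its maximum only to the right of $0$.

*Proposition 1:* All optimal pairs have the same line $y=r^*+\lambda x$, where $\lambda\ge0$.

*Proof:* Let $H(x)$ be the largest mean reward of a mixture with mean penalty at most $x$. The line of an optimal pair bounds $H$ from above, and mixtures of that pair attain it for all small $x\ge0$. The line is thus determined by $H$, and $H(0)=r^*$. ■

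The two performance criteria are taken from [3].

*Definition 2:* A policy is *probabilistically constraint satisfying* (PCS) if $\mathbb P\{[\hat c_t]^+<f(t)\}\ge1-g(t)$ for some functions $f,g$ tending to $0$.

*Definition 3:* The *expected regret* is $R_t=tr^*-\mathbb E\sum_{\tau\le t}r_\tau$.

Let $\Delta(k)=r^*+\lambda\mu^c(k)-\mu^r(k)$. This quantity is nonnegative, and it vanishes on the arms of optimal pairs. Summing it along the arms played gives, for every policy,

$$R_t=\sum_k\Delta(k)\,\mathbb E\,n_t(k)-\lambda\,\mathbb E\,Q_t. \tag{1}$$

Finally, we measure how far a pair is from being optimal.

*Definition 4:* The *gap* $\varepsilon(i,j)$ is the infimum of those $\varepsilon\ge0$ for which $(i,j)$ can be made best by moving the true points of $i$ and $j$ left and up, by at most $\varepsilon$ of their standard deviations in each coordinate. The other points stay fixed. Let $\varepsilon_k$ be the least gap of a non-optimal pair containing $k$. An empty infimum or minimum is $\infty$.

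*Proposition 2:* Every non-optimal pair has a positive gap. Hence

$$m_k=\max\{8,\;256/\varepsilon_k^2\}<\infty .$$

*Proof:* Suppose that arbitrarily small moves make $(i,j)$ best. In the limit, $\mu^c(i)\le0$. If $j\ne i$ then $\mu^c(j)>0$, since point $j$ moved left and still had $x_j>0$. The lines therefore converge to the line through the two true points, or to the horizontal line through point $i$ if $j=i$. The limit has nonnegative slope and no true point above it, so $(i,j)$ is optimal. ■

## III. PROPOSED ALGORITHM

Suppose that an arm has $n\ge2$ samples at the start of round $t$. Let $\tilde\mu^c,\tilde\mu^r$ be their means and $(\tilde\sigma^c)^2,(\tilde\sigma^r)^2$ their unbiased sample variances. The arm's *optimistic point* is

$$(\bar\mu^c,\bar\mu^r)=\left(\tilde\mu^c-4\tilde\sigma^c\sqrt{\frac{\ln t}{n}},\;\;\tilde\mu^r+4\tilde\sigma^r\sqrt{\frac{\ln t}{n}}\right). \tag{2}$$

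---

**Algorithm 1** Steering with the most frequently selected pair

Fix $\delta>0$. Every ordered pair starts with no votes, and ties are broken by a fixed rule.

**If** $t$ is a perfect square (a *learning round*):

- If some arm has fewer than $1+8\ln t$ samples, play such an arm.
- Otherwise find a best pair for the optimistic points, give it one vote, and play its less sampled arm. If there is no best pair, play arm $1$.

**Else** (a *steering round*):

- Let $(i,j)$ be the *leader*, the pair with the most votes. Play $i$ if $Q_{t-1}+\delta\ln t>0$, and play $j$ otherwise.

---

Below, $A$ denotes a finite constant that may change from line to line. It and the constants in $O(\cdot)$ may depend on the instance and on fixed parameters such as $\delta$, but never on $t$ or $x$.

*Theorem 3:* Algorithm 1 is PCS on every instance, with $\mathbb E[\hat c_t]^+=O(t^{-1/2})$. Suppose further that no true point equals $(0,r^*)$, and put

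$$\theta=\min_{(i,j)\text{ optimal}}\frac{|\mu^c(i)|}{\sigma^c(i)^2}.$$

Then $\theta>0$, and for all $t\ge1$,

$$\mathbb P\{\hat c_t>0\}\le A\left(t^{-\theta\delta}+t^{-2}\right). \tag{3}$$

By (3), Definition 2 holds with any positive $f$ tending to $0$, including the $f$ of order $1/t$ in [3]. For $\delta\ge2/\theta$ it also holds with the function $g(t)\ge3t^{-3/2}$ of [3] once $t$ is large. The remark closing this section chooses $\delta$ from the data. The extra hypothesis cannot be dropped: with a single arm of mean penalty $0$, the average $\hat c_t$ has order $t^{-1/2}$.

The proof uses two lemmas, which also give the regret bound. The first concerns learning.

*Lemma 4:* There is a random time $T$ with $\mathbb P\{T>x\}=O(x^{-2})$, and hence $\mathbb E\,T<\infty$, such that for every $t>T$:

(a) In a learning round, either an optimal pair gets the vote, or the arm $k$ played has $n_{t-1}(k)\le1+m_k\ln t$.

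(b) In a steering round, the leader is optimal.

*Proof:* **Stage 1 - confidence bounds:** Call $t\ge2$ *good* if, for every arm, both coordinates and every $n$ with $1+8\ln t\le n\le t$, the first $n$ samples satisfy

$$|\tilde\mu-\mu|\le4\tilde\sigma\sqrt{\frac{\ln t}{n}}\qquad\text{and}\qquad\tilde\sigma\le2\sigma. \tag{4}$$

Put $\nu=n-1\ge8\ln t$. For a Gaussian sample, $Z=\sqrt n(\tilde\mu-\mu)/\sigma$ and $V=\nu\tilde\sigma^2/\sigma^2$ are independent, with laws $N(0,1)$ and $\chi^2_\nu$ [14]. Recall that $\mathbb P\{Z^2>y\}\le e^{-y/2}$ for $y\ge 0$, and that $\mathbb E\,e^{-uV/2}=(1+u)^{-\nu/2}$ for $u>-1$.

Take $u=16(\ln t)/\nu$. Since $0\le u\le2$, we have $1+u\ge e^{u/2}$. The two inequalities in (4) thus fail with probabilities

$$\mathbb P\{Z^2>uV\}\le(1+u)^{-\nu/2}\le e^{-u\nu/4}=t^{-4},$$

$$\mathbb P\{V>4\nu\}\le e^{-3\nu/2}\,\mathbb E\,e^{3V/8}=(2e^{-3/2})^{\nu}\le e^{-\nu/2}\le t^{-4}.$$

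The first line replaces the conjecture assumed in [3]. The second is the usual Chernoff bound, also used there. By a union bound, $t$ fails to be good with probability at most $4Kt^{-3}$. The last such time $T_0$, taken to be $1$ if there is none, satisfies $\mathbb P\{T_0>x\}=O(x^{-2})$.

**Stage 2 - learning rounds:** Consider a learning round $t>T_0$. If some arm has fewer than $1+8\ln t$ samples, then (a) holds because $m_k\ge8$.

Otherwise, by (4), the optimistic point of an arm with $n$ samples lies left of and above its true point, by between $0$ and $16\sqrt{(\ln t)/n}$ standard deviations in each coordinate. In particular, a best pair exists. Let $(i,j)$ be the one selected.

Returning all other points to their true positions keeps $(i,j)$ best, because its line has nonnegative slope. Its less sampled arm $k$ therefore satisfies

$$\varepsilon(i,j)\le16\sqrt{\frac{\ln t}{n_{t-1}(k)}}.$$

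If $(i,j)$ is not optimal, this gives $n_{t-1}(k)\le m_k\ln t$, which proves (a).

**Stage 3 - counting votes:** Let $W_t$ count the learning rounds up to $t$ in which no optimal pair gets a vote. Each play increases the count of the arm played, so (a) gives

$$W_t\le\sqrt{T_0}+\sum_k(2+m_k\ln t).$$

A non-optimal pair has at most $W_t$ votes, while some optimal pair has at least $(\lfloor\sqrt t\rfloor-W_t)/K^2$. The leader is thus optimal whenever

$$\lfloor\sqrt t\rfloor>(K^2+1)W_t. \tag{5}$$

Choose a constant $t_0$ beyond which $\sqrt t/2\ge1+(K^2+1)\sum_k(2+m_k\ln t)$. Then (5) holds for all $t>T=\max\{t_0,\,4(K^2+1)^2T_0\}$. ■

The second lemma concerns steering. It applies to any policy, and $T$ need not be a stopping time.

*Lemma 5:* Fix a sign $\kappa\in\{1,-1\}$ and numbers $\beta,\delta>0$. Put

$$X_t=\kappa\big(Q_t+\delta\ln(t+1)\big),\qquad\psi(k)=\kappa\beta\mu^c(k)+\tfrac12\beta^2\sigma^c(k)^2.$$

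Suppose that $\mathbb P\{T>x\}=O(x^{-2})$, and that $\psi(k_\tau)<0$ in every non-square round $\tau>T$ with $X_{\tau-1}>0$. Then for all $t\ge1$ and $x\ge0$,

$$\mathbb P\{X_t>x\}\le A\left(e^{-\beta x}+t^{-2}\right)\qquad\text{and}\qquad\mathbb E[X_t]^+\le A.$$

*Proof:* Choose $b>a>0$ such that every negative value of $\psi$ is at most $-2a$ and every value is at most $b-2a$. Put $\eta=a/b$.

Suppose that $X_t>x$ and $T\le\eta t$. Let $s<t$ be the last time with $X_s\le0$, which exists since $X_0=0$, and let $L=t-s$. Among rounds $s+1,\dots,t$, an arm with $\psi\ge0$ can be played only in the following:

- round $s+1$;
- square rounds, of which there are at most $\sqrt L+1$;
- rounds up to $T$, of which there are at most $[\eta t-s]^+\le\eta L$.

Consequently,

$$\sum_{\tau=s+1}^t\psi(k_\tau)\le-2aL+b(\eta L+\sqrt L+2)=-aL+b(\sqrt L+2).$$

Also, $X_t-X_s>x$ implies $\kappa(Q_t-Q_s)>x-\delta\ln(L+1)$. Hence

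$$Y_s:=\sum_{\tau=s+1}^t\big(\kappa\beta c_\tau-\psi(k_\tau)\big)>\beta x+aL-b(\sqrt L+2)-\beta\delta\ln(L+1).$$

Given the past, $e^{\kappa\beta c_\tau}$ has mean $e^{\psi(k_\tau)}$, so $\mathbb E\,e^{Y_s}=1$ for each fixed $s$. Markov's inequality and a union bound over $s$ give

$$\mathbb P\{X_t>x,\ T\le\eta t\}\le e^{-\beta x}\sum_{L\ge1}(L+1)^{\beta\delta}e^{-aL+b(\sqrt L+2)}=Ae^{-\beta x}.$$

Adding $\mathbb P\{T>\eta t\}=O(t^{-2})$ proves the first claim. For the second, integrate the last display over $x$ and apply Cauchy–Schwarz on $\{T>\eta t\}$. Since $\|X_t\|_2=O(t)$,

$$\mathbb E[X_t]^+\le A/\beta+\|X_t\|_2\,\mathbb P\{T>\eta t\}^{1/2}=O(1).\qquad■$$

*Proof of Theorem 3:* Suppose first that no true point equals $(0,r^*)$. The first arm $i$ of an optimal pair lies on the line of Proposition 1, so $\mu^c(i)<0$. Hence $\theta>0$, and $\psi(i)<0$ for $\kappa=1$ and $\beta=\theta$. By Lemma 4(b), Lemma 5 applies, and taking $x=\delta\ln(t+1)$ gives (3).

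For an arbitrary instance, let $M_u=\sum_{\tau\le u}(c_\tau-\mu^c(k_\tau))$, and let $s\le t$ be the last time with $Q_s\le0$. Every steering round after $\max\{s+1,T\}$ and up to $t$ plays an arm with $\mu^c\le0$. Therefore

$$[Q_t]^+\le(1+\sqrt t+T)\max_k|\mu^c(k)|+2\max_{u\le t}|M_u|. \tag{6}$$

By Doob's $L^2$ inequality for the martingale $M$, the right side has mean $O(\sqrt t)$. Markov's inequality gives PCS with $f(t)=t^{-1/4}$ and $g(t)=At^{-1/4}$. ■

The main theorem follows from the same two lemmas.

*Theorem 6:* On every instance and for all $t\ge1$, Algorithm 1 satisfies

$$R_t\le\left(\lambda\delta+\sum_{k=1}^K\Delta(k)\max\left\{8,\frac{256}{\varepsilon_k^2}\right\}\right)\ln t+A.$$

If every arm has $\mu^c(k)\le0$, then $\lambda=0$ and $\varepsilon_k=\Delta(k)/\sigma^r(k)$ for each suboptimal arm. We then recover the constants $8$ and $256$ of UCB1-NORMAL [2].

The gaps are also controlled by the pair gaps used in [3]. Suppose that $\mu^c(i)\le0<\mu^c(j)$, and that the line through these two arms has slope $\rho\ge0$ and height $r^*-D$ at $0$. To make the pair best, its segment must rise by at least $D$ at $0$. Hence $\varepsilon(i,j)\ge D/\max_{k\in\{i,j\}}(\sigma^r(k)+\rho\sigma^c(k))$.

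*Proof:* We bound the two terms of (1).

**Stage 1 - arms below the line:** An arm with $\Delta(k)>0$ belongs to no optimal pair. By Lemma 4, in rounds $T<\tau\le t$ it is played only when its count is at most $1+m_k\ln t$. Thus

$$\mathbb E\,n_t(k)\le\mathbb E\,T+2+m_k\ln t.$$

**Stage 2 - unused budget:** The second term of (1) vanishes if $\lambda=0$. If $\lambda>0$, every optimal pair $(i,j)$ has $\mu^c(j)>0$. All these arms have $\psi(j)<0$ when $\kappa=-1$ and $\beta$ is small. Lemmas 4(b) and 5 give

$$-\mathbb E\,Q_t\le\delta\ln(t+1)+A.$$

Substituting both bounds in (1) completes the proof. ■

*Remark:* Suppose that all optimal pairs have the same first arm $i$ and that $\mu^c(i)<0$, as is the case for almost every instance. Then no tuning is needed. In each steering round, replace $\delta$ by $\delta_t=4(\tilde\sigma^c)^2/|\tilde\mu^c|$, computed for the leader's first arm and set to $1$ when undefined.

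Lemma 4 still holds, since its proof does not use the steering rule. By (5), after $T$ the leader has at least $\lfloor\sqrt t\rfloor/(K^2+1)$ votes. Every two votes raise the smaller of its two sample counts by at least one.

Let $N$ be the last sample size at which the estimate for arm $i$ lies outside $[2/\theta,8/\theta]$, or $1$ if there is none. The estimate is a continuous function of the sample mean and variance near their true values, where it equals $4/\theta$. Chernoff bounds for the normal and $\chi^2$ laws thus give $N$ an exponential tail. After enlarging $T$ to at least $(2K^2+2)^2(N+1)^2$, we have $2/\theta\le\delta_t\le8/\theta$ in all steering rounds $t>T$.

Lemma 5 now applies with $(\kappa,\delta)=(1,2/\theta)$ and, when $\lambda>0$, with $(-1,8/\theta)$. This parameter-free policy therefore has $\mathbb P\{\hat c_t>0\}=O(t^{-2})$ and satisfies Theorem 6 with $\delta=8/\theta$.

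## IV. COUNTEREXAMPLES

The claims of [3] concern times $t$ in a set of density one. Its Theorem 2 asserts that, for every $d>0$,

$$\mathbb P\{Q_t\ge|\mu|+\sqrt2\sigma+d\}\le3t^{-3/2}+\frac{t^{-3d^2/(2\sigma^2)}}{2\big(1-e^{-d^2/(2\sigma^2)}\big)}, \tag{7}$$

where $\mu,\sigma$ are the penalty parameters of one of the arms.

In [3], an arm is *dominated* if another has larger mean reward and no larger mean penalty. When exactly two arms are non-dominated and they form the optimal pair, Theorem 4 of [3] asserts that

$$R_t\le8\ln t\sum_k\big(r^*-\mu^r(k)\big). \tag{8}$$

Its remaining sum runs over suboptimal pairs of non-dominated arms, as in its proof, and is empty here. Including the optimal pair would make the formula undefined.

*Proposition 7:* For two arms with true points $(-1,0)$ and $(2,3)$, no policy satisfies both (7) and (8).

*Proof:* Here $r^*=\lambda=1$, and (1) reads $R_t=-\mathbb E\,Q_t$. So (8) requires $\mathbb E\,Q_t\ge8\ln t$. On the other hand, (7) with $d=\sigma$ gives a constant $B$ such that $\mathbb P\{Q_t\ge B\}=O(t^{-3/2})$. Since $\|Q_t\|_3=O(t)$, Hölder's inequality yields

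$$\mathbb E\,Q_t\le B+\|Q_t\|_3\,\mathbb P\{Q_t\ge B\}^{2/3}=O(1).\qquad■$$

We next consider the policy of [3] itself, of which only the following features matter.

- It uses $O(\ln t)$ forced rounds, so that in all other rounds every arm has at least $3\ln t$ samples.
- In those other rounds it computes (2), with $\ln(t-1)$ in place of $\ln t$. It calls arm $k$ *feasible* if $Q+\bar\mu^c(k)\le0$, where $Q$ is the penalty accumulated so far.
- If no arm is feasible, it plays the arm with the least $\bar\mu^c$.
- If all arms are feasible, it matches each optimistically non-dominated arm having $\bar\mu^c\le0$ to an arm having $\bar\mu^c>0$ along a positive slope, where possible. It selects one of the resulting pairs and plays the arm with the higher reward.

*Proposition 8:* Let arms $1,2,3$ have true points $(-1,-1)$, $(-1,0)$, $(1,2)$, and let all standard deviations be $1/10$. Then the policy of [3] violates (7), and its regret is $\Omega(t)$.

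Arm $1$ is dominated, so (8) would give $R_t\le16\ln t$ on this instance.

*Proof:* **Stage 1 - eventual behavior:** By the strong law, almost surely all sample means and optimistic coordinates are within $1/4$ of the true means in all late unforced rounds. By the law of the iterated logarithm, an arm $k\in\{1,2\}$ with $n(k)$ samples has

$$\bar\mu^c(k)=-1-(0.4+o(1))\sqrt{\frac{\ln t}{n(k)}}.$$

All late unforced rounds therefore obey two rules:

- If $Q\le-2$, all arms are feasible and arm $3$ is played.
- If $Q\ge2$, no arm is feasible and arm $1$ or $2$ is played. It is arm $2$ only if $n(2)\le2n(1)$.

Let $I_t$ count the rounds up to $t$ that break a rule. Then $I_t/t\to0$ almost surely, so $\mathbb E\,I_t=o(t)$.

**Stage 2 - the penalty:** A round that starts with $|Q|\ge2$ and obeys the rules lowers $|Q|$ by at least $0.9$ in conditional mean. Any other round raises it by at most $1.1$. Since $\mathbb E|Q_t|\ge0$,

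$$\sum_{s<t}\mathbb P\{|Q_s|<2\}\ge0.45\,t-o(t).$$

Fix any level $B$. From $|Q_s|<2$, the next value exceeds $B$ whenever the noise exceeds $B+3$, which has a fixed positive probability. Hence $\sum_{s\le t}\mathbb P\{Q_s>B\}=\Omega(t)$, contradicting (7).

**Stage 3 - the reward:** Let $F_t$ count the rounds up to $t$ that start with $Q\ge2$. Stage 2 gives $\mathbb E\,F_t=\Omega(t)$. The second rule gives $F_t\le3n_t(1)+1+I_t$, so $\mathbb E\,n_t(1)=\Omega(t)$.

Arguing as for (6), from the last time with $Q<2$, gives $Q_t\le3+I_t+2\max_{u\le t}|M_u|$. The right side has mean $o(t)$. Here $r^*=\lambda=\Delta(1)=1$, so (1) yields

$$R_t=\mathbb E\,n_t(1)-\mathbb E\,Q_t=\Omega(t).\qquad■$$

## V. CONCLUSIONS AND FUTURE WORK

Gaussian noise pushes the policy of [3] over its threshold in a positive fraction of the rounds, and its fallback then leaves the optimal pair. Steering within a pair chosen by sparse voting removes this defect. Constraint satisfaction and logarithmic regret both follow from a count of votes and a single drift estimate.

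We have not optimized the coefficient of $\ln t$, and learning only at squares can make the additive constant large. It would be useful to know how far a denser schedule reduces it. Several simultaneous constraints would require a multidimensional version of Lemma 5.

## REFERENCES

[1] S. Agrawal and N.R. Devanur. Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*, 2014. arXiv:1402.5758.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] O. Avner and S. Mannor. Stochastic bandits with pathwise constraints. In *50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[4] S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412:1832–1852, 2011.

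[5] A.N. Burnetas, O. Kanavetas, and M.N. Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. arXiv:1509.02857, 2015.

[6] E.C. Elumar, C. Tekin, and O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.

[7] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[9] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2209.12013.

[10] X. Li, C. Sun, and Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. In *International Conference on Machine Learning*, 2021.

[11] D.J. Ma and A.M. Makowski. A class of steering policies under a recurrence condition. In *27th IEEE Conference on Decision and Control*, pages 1192–1197, 1988.

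[12] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58:527–535, 1952.

[13] K.W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 37(3):474–477, 1989.

[14] S.S. Wilks. *Mathematical Statistics*. Wiley, 1962.
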